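# On the Limits of Graphical Criteria for Absent-Minded Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in a multi-agent influence diagram is absent-minded if several of its decisions share one decision rule. Without absent-mindedness, a linear-time graphical test identifies the distributions on which an optimal rule can depend, and randomising never beats the best pure policy. We show that no algorithm settles either matter for absent-minded agents who optimise ex ante. When variables may have any finite domain, it is undecidable from the graph whether changing a given variable's distribution can change the optimal rules, all distributions having full support. It is also undecidable whether some parameterisation makes randomising strictly beneficial. Both results hold with one agent, one decision rule, one utility node, and bounded treewidth. With binary variables and unrestricted treewidth, both problems are coNEXP-hard, and they remain NP-hard at bounded in-degree. We also give complete polynomial-time criteria for a single shared rule whose decisions observe only chance variables and each have a utility child.

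## 1 Introduction

A multi-agent influence diagram (MAID) describes a game by a directed acyclic graph (DAG) of chance, decision, and utility variables [8]. Much of its appeal is that questions about all games on a graph can be answered from the graph alone. The main example is *strategic relevance*: which distributions must an agent know in order to choose a decision rule? Koller and Milch answer this with *s-reachability*, a sound and complete test that runs in linear time [5, 8].

Fox et al. [3] brought absent-mindedness into this framework by letting several decisions draw independently from one rule. Their treatment raises two questions.

First, their *mechanised graph* has an edge into a decision rule from exactly those mechanisms that are strategically relevant to it. They draw such graphs for absent-minded agents, but note that their definition of sufficient recall, which is read from these edges, presupposes unshared rules. Can s-reachability be extended to shared rules?

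Second, their Proposition 2 asserts that randomising can strictly help whenever two decisions that share a rule have descendants among the agent's utility nodes. We will see that this condition is not sufficient. What is the right one?

We show that neither question has an algorithmic answer. An agent who observes its own earlier actions can use them as labels that tell its later decisions apart. One rule can then act as an entire finite algebra, and the graph can test whether that algebra satisfies a given sentence.

Over arbitrary finite domains, this makes both problems as hard as the halting problem, even at bounded treewidth (Proposition 4). Here and below, relevance is tested on full-support distributions (Section 2.1). With binary variables, neither problem has a polynomial-time algorithm on general graphs (Proposition 5). Sufficient recall, extended to shared rules, is undecidable too (Proposition 6). Before proving these results, we identify a class of graphs on which both questions have simple answers (Proposition 2). Longer proofs are sketched in the text and given in full in the appendix.

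**Related Work.** That absent-minded agents can gain from randomising goes back to Isbell [6] and to Piccione and Rubinstein [17]. Complexity results for imperfect recall [3, 4, 20] concern a game whose numerical parameters are given, and the problems they study are decidable. For unshared rules, a complete criterion for value of information is known under sufficient recall [15], and Carey et al. [2] study the case without it. To our knowledge, the two graph-level problems above have not been classified for shared rules.

Li [10] and Kühne and Yashfe [9] proved that conditional independence implication is undecidable. Their reductions ask whether a configuration exists over *some* finite alphabet, whereas our agent must succeed over *every* alphabet.

Our tools come from equational logic. Encoding sentences as identities by means of a switching operation is due to McKenzie [12]. Simulating several operations by one is in the spirit of the universal terms used by McNulty [13], and folding several identities into one is a standard device in that field. Lemma 2 adapts matrix arguments known for central groupoids and rectangular structures [1, 7].

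## 2 The Model

We follow [3], making explicit the order in which a decision reads its parents. We assume familiarity with d-separation.

**Definition 1.** A **graph** $\mathcal G$ consists of:

- a DAG of chance, decision, and utility variables, in which the utility variables are leaves;
- an assignment of the decisions and utility variables to agents;
- an ordering of each decision's parents;
- a partition of each agent's decisions into classes, where decisions in one class have equally many parents.

A **parameterisation** gives each chance or decision variable a finite domain with at least two elements. It gives each chance variable its own conditional probability distribution (CPD), and each utility variable a real function of its parents. Decisions in one class must have the same domain, and so must their $j$-th parents, for every $j$.

A **context** is a tuple of values for a decision's parents. Each class has one **decision rule**, which maps contexts to distributions over actions and is **pure** if it is deterministic. Every decision in the class makes an independent draw from this rule. An agent is **absent-minded** if one of its classes has several members.

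Agents maximise the expected sum of their utility variables ex ante, as in Definition 2 and Proposition 2 of [3]. A **single-rule graph** has one agent and one class.

The CPDs, utility functions, and decision rules are the **mechanisms**. We write $\Theta_V$ for the mechanism of a chance variable $V$, and $\Pi$ for that of a class. Given $\Pi$, a **setting** $m$ fixes the domains and all other mechanisms. It is **positive** if its CPDs and decision rules have full support. Let $\mathrm{Opt}(m)$ be the set of rules at $\Pi$ that maximise their owner's expected utility. This set is non-empty by compactness.

**Definition 2.** A mechanism other than $\Pi$ is **strategically relevant** to $\Pi$ if there are positive settings $m,m'$, differing only at that mechanism, such that $\mathrm{Opt}(m)\ne\mathrm{Opt}(m')$.

**Definition 3.** A single-rule graph **needs randomness** if it has a parameterisation in which no pure rule is optimal.

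### 2.1 Zero-Probability Contexts

The definitions of relevance in [3, 8] allow zero probabilities, and add a clause that lets a rule be repaired in contexts that are never reached. We require positivity instead. In the graphs of Section 4, a positive setting reaches every context of the shared rule, so the definitions agree on positive settings.

Allowing zeros together with the repair clause gives a different notion, about which we make no claim. It is poorly suited to shared rules, because a context that is reached only by a decision with nothing at stake still cannot be repaired.

One could also call a mechanism relevant only if $\mathrm{Opt}(m)$ and $\mathrm{Opt}(m')$ can be *disjoint*, so that the agent cannot act optimally without knowing it. Our hardness results hold for this notion as well, with or without positivity.

## 3 Graphical Criteria for Shared Rules

Recall that $\Theta_V$ is **s-reachable** from a decision $D$ if a new parent of $V$ is d-connected, given $D$ and its parents, to a utility variable of $D$'s owner that descends from $D$. Testing each decision of a class in this way is unsound.

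**Example 1.** Alice installs the same program in two devices. Device $i$ reads a binary sensor $X_i$ and chooses $D_i\in\{0,1\}$. The graph consists of the two paths $X_i\to D_i\to U_i$, and her utilities are $U_1=D_1$ and $U_2=-D_2$.

Here $\Theta_{X_1}$ is s-reachable from neither decision. It is nevertheless relevant: the optimal action on reading $x$ is determined by the sign of $\Pr(X_1=x)-\Pr(X_2=x)$.

**Example 2.** Bob reads a sensor $X$, writes a note $D_1$, and later takes an action $D_2$ based on the note. He cannot tell notes from sensor readings, so $D_1$ and $D_2$ share a rule. The graph is $X\to D_1\to D_2\to U$.

Neither graph needs randomness. In the first, expected utility is always affine in the rule. In the second, some constant pure rule is always optimal. Thus the second half of Proposition 2 in [3] needs a further hypothesis. Its proof lets utility depend on the whole outcome, which the graph need not allow.

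Soundness can be restored by conditioning only on what all the decisions see in the same way.

**Definition 4.** In a single-rule graph, let $\mathbf O$ be the set of variables that occupy the same position in every decision's list of parents. Let $\mathbf U_\Pi$ be the set of utility variables that descend from a decision. We call $\Theta_V$ **jointly reachable** if, as a new parent of $V$, it is d-connected to $\mathbf U_\Pi$ given $\mathbf O$.

**Proposition 1.** *In a single-rule graph, every strategically relevant $\Theta_V$ is jointly reachable.*

**Proposition 2.** *Consider a single-rule graph in which every decision has only chance parents and has a utility child. Then:*

*(a) $\Theta_V$ is strategically relevant if and only if it is jointly reachable;*

*(b) the graph needs randomness if and only if two decisions have a common utility descendant.*

*Proof sketch.* The optimisation splits according to the value of $\mathbf O$, which gives Proposition 1. For (a), an active walk from $\Theta_V$ lets us vary either which decision is more likely to meet a context, or which action pays more in it. For (b), expected utility is affine unless two decisions have a common utility descendant, in which case we build a variant of the absent-minded driver. ∎

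Both criteria can be checked in polynomial time. Their hypotheses exclude decisions that serve purely as messages to other decisions, such as Bob's note. We now show what such messages can do.

## 4 Programming an Absent-Minded Agent

A **universal sentence** has the form $\varphi=\forall z_1\dots\forall z_k\,\psi$. Here $\psi$ is built with $\neg$ and $\wedge$ from equations between terms, and every $z_i$ occurs in it. Terms may use function symbols of any arity, including constants. A **model** of $\varphi$ is a set together with an interpretation of these symbols that makes $\varphi$ true.

### 4.1 From Sentences to Terms

We add four new symbols: a constant $c$, unary symbols $\mathrm{in}$ and $\mathrm{out}$, and a 4-ary symbol $\mathrm{sw}$. The intended meaning of $\mathrm{sw}(a,b,u,v)$ is the **switch**, which returns $u$ if $a=b$ and $v$ otherwise. The agent is free to interpret it differently, so we test it with five terms:

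$$
\begin{aligned}
F_1(x)&=\mathrm{sw}\big(a,b,\ \mathrm{sw}(a,b,x,u),\ \mathrm{sw}(a,b,v,x)\big),\\
F_2(x)&=\mathrm{sw}(a,b,x,x),\\
F_3(x)&=\mathrm{sw}(a,a,x,v),\\
F_4(x)&=\mathrm{sw}(x,a,a,x),\\
F_5(x)&=\mathrm{sw}\big(a,b,x,\ \mathrm{sw}(a,a,x,x)\big).
\end{aligned}
$$

If $\mathrm{sw}$ is the switch, each of these equals $x$. Next, we translate formulas into terms:

$$
[s=t]=\mathrm{sw}(s,t,x,v),\qquad [\neg\chi]=\mathrm{sw}([\chi],x,v,x),\qquad [\chi\wedge\chi']=\mathrm{sw}([\chi],x,[\chi'],v).
$$

If $\mathrm{sw}$ is the switch, induction shows that $[\chi]$ equals $x$ when $\chi$ holds and $v$ when it fails.

Put $K=k+13$. Let $\psi'$ be the disjunction of $\psi$ with $K+1$ copies of $\neg(c=c)$, written using $\neg$ and $\wedge$, and let $F_6(x)=[\psi']$. The extra disjuncts are false under every interpretation. Their purpose is that a randomising agent can make them true.

Call the variables other than $x$ **auxiliary**, and rename them so that no two of $F_1,\dots,F_6$ have one in common. There are then $K$ variables in all, including $x$. Define $t_\varphi$ to be

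$$\mathrm{out}\big(F_6(F_5(F_4(F_3(F_2(F_1(x))))))\big),$$

with every occurrence of every variable $y$ replaced by $\mathrm{in}(y)$. Its length is linear in that of $\varphi$.

### 4.2 From Terms to Graphs

Let $\sigma_1,\dots,\sigma_h$ be the symbols that occur in $t_\varphi$, and let $r\ge4$ be their largest arity. In the single-rule graph $\mathcal G_\varphi$, each decision has $h+1$ **label** parents followed by $r$ **data** parents. The nodes are as follows.

- There is a chance root $V$. Its children are chance variables $S_0,\dots,S_h$ and $P_1,\dots,P_r$, and a chance variable $X_y$ for each variable $y$ of $t_\varphi$. We write $X$ for $X_x$.
- The decisions $Y_0,\dots,Y_h$ each have parents $(S_0,\dots,S_h;\,P_1,\dots,P_r)$.
- The decisions $Z_1,\dots,Z_h$ each have parents $(Y_0,\dots,Y_h;\,P_1,\dots,P_r)$.
- Each occurrence in $t_\varphi$ of a symbol $\sigma_j$, of arity $q$, has its own decision, called a **gate**. Its parents are
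$$(Y_0,Z_1,\dots,Z_j,Y_{j+1},\dots,Y_h;\ W_1,\dots,W_q,P_{q+1},\dots,P_r),$$
where $W_1,\dots,W_q$ are the gates of its arguments. For an occurrence of $\mathrm{in}(y)$ we take $W_1=X_y$.
- The only utility variable $U$ has two parents: $X$ and the gate $D^*$ of $\mathrm{out}$.

No list repeats a parent, and every position holds a decision in some list. Hence all chance variables except $V$ have the same domain $A$ as the decisions.

**Proposition 3.** *The graph $\mathcal G_\varphi$ can be computed from $\varphi$ in polynomial time. It has maximum in-degree $h+r+1$ and treewidth at most $K+3h+2r+3$. Moreover:*

*(a) Suppose $\varphi$ has a model of size $n\geq 2$. If $|A|=n$, then for every utility function, one pure rule is optimal for all CPDs, and all positive choices of CPDs have the same optimal rules.*

*(b) Suppose $p$ is prime and $\varphi$ has no model of size $p$. Then, with $|A|=p$ and $V$ binary, there is a parameterisation in which no pure rule is optimal. There are also two positive settings with these domains that differ only at $\Theta_V$ and have no optimal rule in common.*

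*Proof sketch.* Under a pure rule the $Y_i$ agree, and the agent can make the $Z_i$ differ from them. A gate can then read its symbol from its labels. Given a model of $\varphi$, the agent can therefore pass $X$ to $D^*$ and take the best action there.

Conversely, suppose a rule always passes $X$ to $D^*$. On a set of prime size, $F_1,\dots,F_5$ force $\mathrm{sw}$ to be the switch, and $F_6$ then forces $\varphi$. Without a model, the agent must therefore fail on some inputs, and $\Theta_V$ determines which it should give up. Randomising at the gates of $c$ makes failure less likely than any pure rule can. ∎

## 5 Complexity Results

We study the two problems in Table 1. Their inputs contain no domains or numerical parameters.

| **Problem** | **Input** | **Question** |
|---|---|---|
| IS-RELEVANT | single-rule $\mathcal G$, chance variable $V$ | Is $\Theta_V$ strategically relevant to the rule? |
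| NEEDS-RANDOMNESS | single-rule $\mathcal G$ | Does $\mathcal G$ need randomness? |

*Table 1: Two decision problems for absent-minded agents.*

**Proposition 4.** *IS-RELEVANT and NEEDS-RANDOMNESS are $\Sigma^0_1$-complete, and hence undecidable. This holds even for graphs with one utility node, in-degree at most 14, and treewidth at most an absolute constant.*

*Proof.* Once the domains are fixed, expected utility is a polynomial in the parameters and the rule. Each question is then a first-order sentence about the reals, which is decidable [19]. Enumerating domain sizes shows that both problems are in $\Sigma^0_1$.

For hardness, we use the theorem of Davis, Putnam, Robinson, and Matiyasevich that every recursively enumerable set is Diophantine [11]. It provides polynomials $L,R$ with coefficients in $\mathbb N$ such that

$$H=\{\ell\in\mathbb N: L(\ell,\mathbf z)=R(\ell,\mathbf z)\text{ for some tuple }\mathbf z\text{ of natural numbers}\}$$

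is $\Sigma^0_1$-complete. Take the symbols $0,s,+,\times,\max$, and abbreviate $\max(y,z)=z$ by $y\le z$. Let $\varphi_\ell$ be the universal closure of the following conditions, with each number $j$ written as $s^j(0)$:

1. $\le$ is a linear order with least element $0$.
2. $y\le s(y)$, and $y<z$ implies $y<s(y)\le z$.
3. $y+0=y$, $\ y+s(z)=s(y+z)$, $\ y\times0=0$, and $y\times s(z)=y\times z+y$.
4. $L(\ell,\mathbf z)=R(\ell,\mathbf z)$ implies $s(L(\ell,\mathbf z))=L(\ell,\mathbf z)$.

In a structure of size $n\ge2$, conditions 1 and 2 identify the universe with $\{0,\dots,n-1\}$ and give $s(y)=\min(y+1,n-1)$. By induction, condition 3 makes $+$ and $\times$ the usual operations truncated at $n-1$. Conversely, truncation is a homomorphism from $(\mathbb N,0,s,+,\times)$ onto this structure, which therefore satisfies conditions 1–3 with the usual maximum.

Condition 4 fails in this structure exactly when $L(\ell,\mathbf z)=R(\ell,\mathbf z)<n-1$ has a solution in natural numbers. So if $\ell\notin H$, then $\varphi_\ell$ has models of every size $n\ge2$. If $\ell\in H$, it has no model of any sufficiently large prime size.

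By Proposition 3, $\mathcal G_{\varphi_\ell}$ is a yes-instance of either problem if and only if $\ell\in H$. Finally, $h=9$ and $r=4$, and $K$ does not depend on $\ell$. ∎

Any sound computable test for irrelevance, including Proposition 1, must therefore miss infinitely many graphs. Also, no computable function of the graph bounds the domain sizes needed to witness a yes-instance, since such a bound would make the problem decidable.

Fixing the domains restores decidability, but not tractability.

**Proposition 5.** *If all chance and decision variables are required to be binary, then both problems are coNEXP-hard, and so are not in P. They remain NP-hard on graphs of in-degree at most 10.*

*Proof.* A dependency quantified Boolean formula asks whether there are Boolean functions $f_i$, each of a specified subset of the variables $z_1,\dots,z_k$, that make a given propositional formula true for all $\mathbf z$. Deciding this is NEXP-complete [16].

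Introduce a constant symbol $1$ and a function symbol for each $f_i$. Replace each atom $z_j$ by $z_j=1$, and each atom $f_i(\dots)$ by $f_i(\dots)=1$. The resulting universal sentence $\varphi$ has a two-element model if and only if the formula is true. By Proposition 3 with $n=p=2$, the graph $\mathcal G_\varphi$ is a yes-instance of either binary problem if and only if the formula is false. This gives coNEXP-hardness, and the time hierarchy theorem excludes membership in P.

For the second claim, apply the same translation to the negation of a SAT instance, with no functions $f_i$. We obtain a yes-instance exactly when the SAT instance is satisfiable, and now $h=5$ and $r=4$. ∎

An agent has **sufficient recall** if strategic relevance among its distinct decision rules is acyclic. For unshared rules this can be checked in polynomial time [3].

**Proposition 6.** *With relevance as in Definition 2, sufficient recall is undecidable, even for one agent with two decision rules in a graph of bounded treewidth.*

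*Proof.* In $\mathcal G_{\varphi_\ell}$, make $V$ a decision of the same agent, with its own rule $\Pi_V$. Let $\Pi$ be the shared rule. Definition 2 treats $\Pi_V$ exactly as it treated $\Theta_V$, so $\Pi_V$ is relevant to $\Pi$ if and only if $\ell\in H$.

On the other hand, $\Pi$ is always relevant to $\Pi_V$. Take binary domains, $X=V$, and $U=\mathbf 1[D^*=X]$. If $\Pi$ always plays $b$, then the unique optimal choice is $V=b$. Lemma 1 in the appendix makes these two settings positive. Hence there is a relevance cycle if and only if $\ell\in H$. ∎

## 6 Applications and Conclusion

Fox et al. [3] motivate shared rules by stationary policies and by teams. Our results separate these two uses.

A finite-horizon Markov decision process with a stationary policy satisfies the hypotheses of Proposition 2, provided its transitions and rewards are specified separately at each step. With at least two steps, $\mathbf O$ is empty. The distribution of every state that precedes a reward is then relevant, including the initial state, and the graph needs randomness.

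In contrast, $\mathcal G_\varphi$ describes a team whose members run the same program and pass messages to one another. For such teams the mechanised graph cannot be computed exactly. One must either restrict the communication structure or accept a sound over-approximation, such as joint reachability.

Several questions remain open. The utility differences in our reductions are small, and we make no claim about approximate versions of either problem. We have not tried to minimise the in-degree, and do not know whether two parents per decision suffice for undecidability. Finally, Proposition 2 does not cover chance variables that share a CPD.

## References

[1] T. Boykett (2004): Efficient exhaustive listings of reversible one dimensional cellular automata. *Theoretical Computer Science* 325(2).

[2] R. Carey, S. Lee & R. J. Evans (2024): Toward a complete criterion for value of information in insoluble decision problems. arXiv:2407.09883.

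[3] J. Fox, M. MacDermott, L. Hammond, P. Harrenstein, A. Abate & M. Wooldridge (2023): On imperfect recall in multi-agent influence diagrams. *TARK*. arXiv:2307.05059.

[4] H. Gimbert, S. Paul & B. Srivathsan (2020): A bridge between polynomial optimization and games with imperfect recall. *AAMAS*.

[5] L. Hammond, J. Fox, T. Everitt, R. Carey, A. Abate & M. Wooldridge (2023): Reasoning about causality in games. *Artificial Intelligence* 320.

[6] J. R. Isbell (1957): Finitary games. *Contributions to the Theory of Games III*.

[7] D. E. Knuth (1970): Notes on central groupoids. *Journal of Combinatorial Theory* 8(4).

[8] D. Koller & B. Milch (2003): Multi-agent influence diagrams for representing and solving games. *Games and Economic Behavior* 45(1).

[9] L. Kühne & G. Yashfe (2022): On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

[10] C. T. Li (2023): Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory* 69(6).

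[11] Y. Matiyasevich (1993): *Hilbert's Tenth Problem*. MIT Press.

[12] R. McKenzie (1975): On spectra, and the negative solution of the decision problem for identities having a finite nontrivial model. *Journal of Symbolic Logic* 40(2).

[13] G. F. McNulty (1976): The decision problem for equational bases of algebras. *Annals of Mathematical Logic* 10.

[14] C. Meek (1995): Strong completeness and faithfulness in Bayesian networks. *UAI*.

[15] C. van Merwijk, R. Carey & T. Everitt (2022): A complete criterion for value of information in soluble influence diagrams. *AAAI*. arXiv:2202.11629.

[16] G. Peterson, J. Reif & S. Azhar (2001): Lower bounds for multiplayer noncooperative games of incomplete information. *Computers & Mathematics with Applications* 41.

[17] M. Piccione & A. Rubinstein (1997): On the interpretation of decision problems with imperfect recall. *Games and Economic Behavior* 20(1).

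[18] R. D. Shachter (1998): Bayes-Ball: the rational pastime. *UAI*.

[19] A. Tarski (1951): *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

[20] E. Tewolde, B. H. Zhang, C. Oesterheld, M. Zampetakis, T. Sandholm, P. W. Goldberg & V. Conitzer (2024): Imperfect-recall games: equilibrium concepts and their complexity. *IJCAI*. arXiv:2406.15970.

## A Proofs

The first lemma allows us to use deterministic CPDs when proving relevance.

**Lemma 1.** *If two settings differ only at one mechanism and have no optimal rule in common, then so do two positive settings with the same domains.*

*Proof.* In both settings, mix every CPD and every fixed decision rule with the uniform distribution, giving the latter weight $\varepsilon$. The new settings are positive and differ only at the same mechanism.

Suppose they had a common optimal rule for arbitrarily small $\varepsilon$. The set of rules is compact, and expected utility is jointly continuous in $\varepsilon$ and the rule. A limit point of these rules would therefore be optimal in both original settings, a contradiction. ∎

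### A.1 Proofs for Section 3

**Proof of Proposition 1.** A member of $\mathbf O$ is a parent of every decision, so it neither is a decision nor descends from one. In a positive setting, $\Pr(\mathbf o)$ is therefore positive and independent of the rule $\pi$. Up to a term that does not depend on $\pi$, expected utility equals

$$\sum_{\mathbf o}\Pr(\mathbf o)\,e_{\mathbf o}(\pi),\qquad\text{where } e_{\mathbf o}(\pi)=\mathbb E^\pi\Big[\sum_{U\in\mathbf U_\Pi}U\ \Big|\ \mathbf o\Big].$$

The function $e_{\mathbf o}$ depends on $\pi$ only through the contexts that show $\mathbf o$ in the common positions. These sets of contexts are disjoint for different $\mathbf o$, so $\pi$ is optimal if and only if it maximises every $e_{\mathbf o}$. If $\Theta_V$ is not jointly reachable, then by soundness of d-separation no $e_{\mathbf o}$ depends on it. ∎

**Proof of Proposition 2(a).** By Proposition 1, it suffices to show that a jointly reachable $\Theta_V$ is relevant. We use two standard facts.

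- Two nodes outside $\mathbf O$ are d-connected given $\mathbf O$ if and only if they are joined by an *active walk*, on which all colliders lie in $\mathbf O$ and all other nodes lie outside it [18].
- If two nodes of a DAG are d-connected given $\mathbf O$, then they are dependent given $\mathbf O$ under some positive CPDs with binary domains [14].

Let $\mathbf N$ be the set of parents of decisions that lie outside $\mathbf O$. Take an active walk from $\Theta_V$ to some $U\in\mathbf U_\Pi$.

The decisions and their descendants form a set that is closed under taking children and is disjoint from $\mathbf O$. The walk must enter this set along a forward edge, and must follow forward edges from then on. It can therefore reach a decision only from a parent. That parent is a non-collider, so it belongs to $\mathbf N$.

We choose a node $T$ and a subgraph $\mathcal H$ in one of two ways.

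- *Case 1: the walk meets $\mathbf N$.* Let $T$ be its first node in $\mathbf N$. Form $\mathcal H$ by deleting the decisions, the utility variables, and $\mathbf N\setminus\{T\}$.
- *Case 2: the walk avoids $\mathbf N$, and hence all decisions.* Take a directed path $\rho$ from a decision $D$ to $U$ that contains no other decision. Let $T$ be the first node of the walk that lies on $\rho$. Form $\mathcal H$ by deleting the decisions, the utility variables, $\mathbf N$, and the nodes of $\rho$, but keeping $T$.

In both cases $\mathcal H$ contains $\mathbf O$ and the walk up to $T$. Treating all nodes of $\mathcal H$ as binary variables, we obtain positive CPDs on $\mathcal H$, two values $\theta_0,\theta_1$ of $\Theta_V$, and a value $\mathbf o$ such that $a_0<a_1$, where

$$a_b=\Pr(T=1\mid\mathbf o,\theta_b).$$

Fix $a\in(a_0,a_1)$, and make all decisions and deleted chance variables binary. Unless stated otherwise below, variables in $\mathcal H$ ignore their deleted parents, and deleted chance variables are independent Bernoulli$(a)$ variables.

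In Case 1, let $T$ be the $j$-th parent of a decision $D_1$. Since $T\notin\mathbf O$, some decision $D_2$ has a different $j$-th parent. Use their utility children to make the total utility $D_1-D_2$. The distribution of each decision's context does not depend on the rule.

Consider the context that shows $\mathbf o$ in the common positions, $1$ in position $j$, and $0$ elsewhere. Let $\beta>0$ be the probability of its non-common part under independent Bernoulli$(a)$ variables. Given $\mathbf o$ and $\theta_b$, decision $D_1$ meets this context with probability $\beta a_b/a$. Decision $D_2$ meets it with probability $\beta(1-a_b)/(1-a)$ if it observes $T$, and $\beta$ otherwise. The probability for $D_1$ is the smaller when $b=0$ and the larger when $b=1$. So under $\theta_b$, every optimal rule plays $b$ in this context.

In Case 2, let each node of $\rho$ other than $D$ and $T$ copy its predecessor on $\rho$. Let $T$ follow its CPD from $\mathcal H$ if its predecessor is $1$, and be Bernoulli$(a)$ otherwise. If $T=U$, use the conditional mean of this variable as the utility function. Set all other utilities to zero.

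Only $D$ now affects utility. Since $T$ descends from $D$, it is not an ancestor of $\mathbf O$, and the parents of $D$ outside $\mathbf O$ are independent noise. In a context showing $\mathbf o$, action $1$ therefore earns $a_b$ and action $0$ earns $a$. Again, every optimal rule under $\theta_b$ plays $b$ there.

In both cases the two settings have no optimal rule in common, and Lemma 1 applies. ∎

**Proof of Proposition 2(b).** If each utility variable has at most one decision among its ancestors, then expected utility is affine in the rule. It is therefore maximised by a pure rule.

For the converse, suppose first that one decision descends from another. Take a directed path $D'\to W_1\to\dots\to W_l\to D$ between decisions, with chance variables in its interior. We have $l\ge1$ because decisions have only chance parents. Use binary domains, let $W_1=1-D'$, and let the later $W_i$ copy this value. Set all other chance variables to $0$, and make the total utility $D'-D$.

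Then $D'$ always meets the all-zero context, and $D$ meets it exactly when $D'=1$. If the rule plays $1$ there with probability $q$, its expected utility is at most $q-q^2$, with equality if it plays $0$ elsewhere. Pure rules earn at most $0$, whereas $q=\frac12$ can earn $\frac14$.

Now suppose that no decision descends from another, and that $D_1,D_2$ have a common utility descendant $U$. The interiors of their paths to $U$ consist of chance variables that no decision observes. Let these variables carry both actions to $U$, and set all other chance variables to $0$. Take $U=\mathbf 1[D_1\ne D_2]$, with all other utilities zero. The two decisions always have the same context, so pure rules earn $0$, while a fair coin earns $\frac12$. ∎

### A.2 Proofs for Section 4

**Lemma 2.** *Let $\circ$ be a binary operation on a set $A$ of prime size $p$. Suppose that $(x\circ u)\circ(v\circ x)=\gamma(x)$ for all $x,u,v$, where $\gamma$ is a permutation. Then $\circ$ depends on only one of its arguments.*

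*Proof.* Define $0/1$ matrices $M,N$ indexed by $A$, where $M_{xz}=1$ if and only if $z\in x\circ A$, and $N_{zy}=1$ if and only if $z\in A\circ y$. Let $J$ be the all-ones matrix.

Taking $z=x\circ y$ shows that every entry of $MN$ is at least $1$. The entry $(NM)_{z'z}$ counts the elements $x$ with $z'\in A\circ x$ and $z\in x\circ A$. Any such $x$ satisfies $\gamma(x)=z\circ z'$, so every entry of $NM$ is at most $1$. Hence

$$p^2\le\sum_{x,y}(MN)_{xy}(MN)_{yx}=\operatorname{tr}(MNMN)=\operatorname{tr}(NMNM)=\sum_{z,z'}(NM)_{zz'}(NM)_{z'z}\le p^2 .$$

Equality throughout gives $MN=NM=J$. Then $MJ=MNM=JM$, so all row and column sums of $M$ equal one integer $d$. Likewise, all row and column sums of $N$ equal one integer $e$. Taking row sums in $MN=J$ gives $de=p$.

If $d=1$, every set $x\circ A$ is a singleton. Otherwise $e=1$, and every set $A\circ y$ is a singleton. ∎

**Lemma 3.** *(i) If $\varphi$ has a model on a set $A$, then for every $g:A\to A$, some interpretation on $A$ makes $t_\varphi=g(x)$ for all values of the variables.*

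*(ii) If $|A|$ is prime and some interpretation on $A$ makes $t_\varphi=x$ for all values of the variables, then $\varphi$ has a model on $A$.*

*Proof.* For (i), extend the model by interpreting $\mathrm{sw}$ as the switch, $\mathrm{in}$ as the identity, $\mathrm{out}$ as $g$, and $c$ arbitrarily. Each $F_i$ then returns $x$.

For (ii), fix the auxiliary variables. The map $x\mapsto t_\varphi$ is the composition of $\mathrm{in},F_1,\dots,F_6,\mathrm{out}$, and it is the identity. As $A$ is finite, each factor is a permutation. In particular $\mathrm{in}$ is onto, so the auxiliary values received by the $F_i$ range freely over $A$.

Now vary the auxiliary variables of one $F_i$ while keeping the others fixed. The other factors and the composition do not change, so neither does $F_i$. Thus *each $F_i$ is a permutation of $x$ that does not depend on its auxiliary variables*. We apply this to the six terms in turn.

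1. By $F_1$ and Lemma 2, for each pair $(a,b)$ the operation $(u,v)\mapsto\mathrm{sw}(a,b,u,v)$ has the form $\alpha_{ab}(u)$ or the form $\alpha_{ab}(v)$.
2. By $F_2$, all the maps $\alpha_{ab}$ are equal to one permutation $\alpha$.
3. Since $F_3$ is not constant in $x$, we have $\mathrm{sw}(a,a,u,v)=\alpha(u)$.
4. The term $F_4$ equals $\alpha(x)$ when $a=x$, and hence for every $a$. When $a\ne x$, this differs from $\alpha(a)$. So $\mathrm{sw}(a,b,u,v)=\alpha(v)$ whenever $a\ne b$.
5. The term $F_5$ now equals $\alpha(x)$ if $a=b$, and $\alpha(\alpha(x))$ otherwise. These must agree, so $\alpha$ is the identity and $\mathrm{sw}$ is the switch.
6. If $\psi$ failed at some $\mathbf z$, then so would $\psi'$. At this $\mathbf z$, the term $F_6$ would equal $v$ for every $x$, and would not be a permutation.

Hence the interpretation satisfies $\varphi$. ∎

**Lemma 4.** *Consider $\mathcal G_\varphi$ with action set $A=\mathbb Z_n$, where $n\ge2$.*

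*(i) For every interpretation on $A$, there is a pure rule under which $D^*$ equals the value of $t_\varphi$ at $(X_y)_y$, whatever the values of the chance variables.*

*(ii) For every pure rule, there is an interpretation on $A$ such that $D^*$ equals the value of $t_\varphi$ at $(X_y)_y$ whenever all the $S_i$ and $P_i$ are $0$.*

*Proof.* For (i), define the *mode* of a context $(y_0,\dots,y_h;\,w_1,\dots,w_r)$ to be the number of indices $i$ with $y_i\ne y_0$. In mode $0$, play $y_0+1$. In mode $j\ge1$, play $\sigma_j(w_1,\dots,w_q)$, where $q$ is the arity of $\sigma_j$.

The decisions $Y_i$ have the same context, so they take a common value $y$, whatever their mode. The $Z_i$ are then in mode $0$ and take the value $y+1\ne y$. Every gate of $\sigma_j$ is therefore in mode $j$, and the claim follows by induction on subterms.

For (ii), let $f$ be the rule. Once the $S_i$ and $P_i$ are $0$, the $Y_i$ and $Z_i$ have fixed values that do not depend on the $X_y$. All gates of $\sigma_j$ therefore see one fixed tuple of labels $\lambda_j$. Define

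$$\sigma_j(w_1,\dots,w_q)=f(\lambda_j;\,w_1,\dots,w_q,0,\dots,0),$$

and use induction on subterms again. ∎

**Proof of Proposition 3.** The running time and in-degree are immediate from the construction. There are $K+3h+r+3$ nodes other than the gates and $U$. Put these in every bag. For each gate, take a bag that also contains the gate and its at most $r$ argument gates, and join these bags along the parse tree of $t_\varphi$. Attach one more bag, containing $D^*$ and $U$, at the root. Every node shares a bag with all its parents, so this is a tree decomposition of the moral graph, of width at most $K+3h+2r+3$.

*(a)* Choose $g(x)\in\arg\max_d U(x,d)$. By Lemmas 3(i) and 4(i), some pure rule achieves $D^*=g(X)$ for all values of the chance variables. It attains the upper bound $\mathbb E[\max_dU(X,d)]$, and so is optimal for all CPDs.

Under positive CPDs, every assignment to the chance variables has positive probability. A rule is then optimal if and only if, for every such assignment, it achieves $U(X,D^*)=\max_dU(X,d)$ with probability one. This condition does not involve the CPDs.

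*(b)* Let $A=\mathbb Z_p$, let $V$ be binary, set every $S_i$ and $P_i$ to $0$, and take $U=\mathbf 1[D^*=X]$. An *input* is a value of $(X_y)_y$ in $A^K$. By Lemmas 4(ii) and 3(ii), every pure rule earns $0$ on at least one input.

*Randomness.* Let the $X_y$ be independent and uniform. Every pure rule has expected utility at most $1-p^{-K}$.

Interpret $\mathrm{sw}$ as the switch, $\mathrm{in}$ and $\mathrm{out}$ as the identity, and the other symbols arbitrarily. Take the rule from the proof of Lemma 4(i), but let it play uniformly at random in the mode of $c$. The $Y_i$ and $Z_i$ are in mode $0$, so only the gates of $c$ randomise, and they do so independently.

These gates form $K+1$ disjoint pairs, one for each added disjunct of $\psi'$. With probability $1-p^{-(K+1)}$, the two gates in some pair disagree. That disjunct then evaluates to true, so $F_6$ returns its input $x$. The terms $F_1,\dots,F_5$ always return theirs, so $D^*=X$. The expected utility is therefore at least

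$$1-p^{-(K+1)}>1-p^{-K},$$

and no pure rule is optimal.

*Relevance.* A *box* is a non-empty product $\prod_yB_y\subseteq A^K$. Call it *solvable* if some rule, not necessarily pure, earns $1$ with probability one on each of its inputs. A box with one element is solved by the constant rule that plays that element's $x$-coordinate.

The box $A^K$ is not solvable. If a rule $\pi$ solved it, we could form a pure rule by choosing, in each context, an action in the support of $\pi$. On every input, the play of this pure rule has positive probability under $\pi$. The pure rule would therefore earn $1$ on every input, which is impossible.

Take an inclusion-minimal unsolvable box $B$. It has more than one element, so we can split it along one coordinate into two smaller boxes $B^0$ and $B^1$. Both are solvable. Given $V=b$, let the $X_y$ be independent and uniform on the sides of $B^b$.

Let $m_b$ be the setting in which $V=b$ with probability one. The settings $m_0$ and $m_1$ differ only at $\Theta_V$, and $\mathrm{Opt}(m_b)$ consists of the rules that solve $B^b$. A rule that is optimal in both would solve $B$, so there is none. Lemma 1 now gives the required positive settings. ∎
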